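\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{maintheorem}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\fM}{\mathfrak M}
\newcommand{\Rae}{\R_{\mathrm{an},\exp}}
\newcommand{\RM}{\R_{\mathrm{Mel}}}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Strategic PAC Learnability under Integration:\\
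Mellin Transforms with a Variable Exponent Are O-minimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strategic hypothesis class is PAC learnable when the classifiers and the manipulation costs are definable in a common o-minimal structure. This leaves out most models that involve an integral, such as noisy responses, boundedly rational agents, and divergences between densities. We prove that all integrals $\int g(x,t)f(x,t)^b\,dt$ with $f$ and $g$ semialgebraic are definable in a single o-minimal expansion of the real exponential field, jointly in the parameters $x$ and the unbounded real exponent $b$. Hence every strategic class built from such integrals, exponentiation and quantifiers is learnable. Its sample complexity is bounded independently of the exponent, which may describe the rationality of an agent, the tail of a noise distribution, or the order of a divergence. Integrals $\int g\,e^{-E}dt$ with semialgebraic $E$ arise in the limit $b\to\infty$, and are therefore definable as well. The proof splits each integral locally into real exponentials and quasianalytic functions, and then counts derivations.
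\end{abstract}

\section{Introduction}

In strategic classification, the people being classified know the rule and pay to change their features~\cite{HMPW}. The basic model lets each of them land exactly where they choose. Real responses are less precise. A student who prepares for an examination obtains a random score, and the tails of its distribution differ between students. A loan applicant tends to prefer better options, but how strongly depends on the applicant. In both cases the chance of acceptance is an integral, and the trait that varies between people appears in it as an exponent.

Filmus, Moran, Nesterova, Rosenfeld and Shlimovich~\cite{FMNRS} showed that strategic behavior can make a class of VC dimension one unlearnable. They also showed that this cannot happen when classifiers and neighborhoods are definable in $\R_{\exp}$. Among the limitations of their framework they list integration, which they handle only when the integral has a closed form. This raises the question we study:
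\emph{does learnability survive when responses and costs are given by integrals with no closed form?}

\paragraph{Known integration theorems do not suffice.}
For each fixed rational $b$, the integral $\int gf^b\,dt$ of semialgebraic data is definable in $\Rae$~\cite{CLR}. The resulting VC bound depends on $b$. It says nothing when $b$ is learned or varies between agents, and it does not pass to the limit $b\to\infty$ that produces Gaussian noise and logit responses. As $b$ grows, the integral acquires divergent expansions with exponentially small remainders. Two expansions can cancel completely, and one must then show that the remainder does not oscillate.

\paragraph{Tameness holds uniformly in the exponent.}
We show that no such oscillation occurs, however the integrals are combined.

\subsection{Overview of Main Results}
\begin{itemize}[leftmargin=1em,itemsep=0.2em]
\item \textbf{A new o-minimal structure.} Mellin transforms of semialgebraic families, viewed as functions of both the parameters and the exponent, lie in one o-minimal expansion of $\Rae$.
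\item \textbf{Learnability with integrals.} Every strategic class definable in this structure with $k$ parameters has growth function $O(m^k)$. The implied constant does not depend on the values of the exponents.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prel} fixes terminology and Section~\ref{sec:main} states the results. Sections~\ref{sec:related}--\ref{sec:examples} cover earlier work, limitations and examples. Section~\ref{sec:background} lists the published theorems that we use. The proofs occupy Sections~\ref{sec:class}--\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Strategic classes.}
Let $\cH$ be a class of binary hypotheses on $\R^l$, and let $\cN=(N_x)_{x\in\R^l}$ list the sets that agents can reach. Put $h^{\cN}(x)=1$ when $h(x')=1$ for some $x'\in N_x$, and let $\cH^{\cN}=\{h^{\cN}:h\in\cH\}$. The growth function $\Pi_{\cH}(m)$ is the largest number of labelings that $\cH$ induces on $m$ points. We write $m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)$ for the number of realizable examples after which every empirical risk minimizer has error at most $\varepsilon$ with probability at least $1-\delta$.

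\paragraph{Definability.}
An expansion of the real field is \emph{o-minimal} if each definable subset of the line has finitely many connected components. The structure $\R_{\mathrm{an}}$ adjoins all analytic functions restricted to compact boxes, and $\Rae$ also adjoins $\exp$. Both are o-minimal. \emph{Subanalytic} means definable in $\R_{\mathrm{an}}$. A class is \emph{definable with $k$ parameters} if its positive regions are the fibers of one definable set over $\R^k$. A neighborhood system is definable if the relation $x'\in N_x$ is.

\section{Main results}\label{sec:main}

\subsection{Tameness of Mellin transforms}

\begin{maintheorem}[Mellin transforms are o-minimal]\label{main:omin}
There is an o-minimal expansion $\RM$ of $\Rae$ with the following property. For all $n,d$ and all semialgebraic $f,g\colon\R^n\times\R^d\to\R$ with $f>0$, the function
\[
(x,b)\longmapsto\int_{\R^d}g(x,t)\,f(x,t)^b\,dt
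\]
and its domain of absolute convergence in $\R^n\times\R$ are definable in $\RM$.
\end{maintheorem}

Continuity is not assumed, so $g$ may include the indicator function of a semialgebraic region.

\begin{corollary}\label{cor:gibbs}
The same holds for $x\mapsto\int g(x,t)e^{-E(x,t)}dt$ with $g$ and $E$ semialgebraic.
\end{corollary}

\subsection{Learnability}

\begin{maintheorem}[Strategic classes defined by integrals are learnable]\label{main:learn}
Let $\cH$ be definable in $\RM$ with $k$ parameters, and let $\cN$ be definable in $\RM$. There is a constant $C$ such that $\Pi_{\cH^{\cN}}(m)\le Cm^k$ for all $m\ge1$. In particular, $\cH^{\cN}$ has finite VC dimension, and
\[
m^{\mathrm{real}}_{\mathrm{ERM}}(\varepsilon,\delta)
=O\Bigl(\frac{k\log(k/\varepsilon)+\log C+\log(1/\delta)}{\varepsilon}\Bigr).
\]
If the defining formulas contain further real hyperparameters, such as exponents, then one constant $C$ works for all their values.
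\end{maintheorem}

\subsection{Outline of the proof}
By a theorem of Wilkie, it suffices to bound the number of nondegenerate solutions of systems of equations. We work at one nonstandard point at a time. Near such a point, each integral is a finite combination of real exponentials and functions that we call \emph{natural sums}.

To build these, we pass the singularities of the integrand from above and from below, and factor the Stokes matrix that compares the two choices. An argument with algebraic groups shows that the natural sums generate a quasianalytic class. Quasianalyticity supplies many derivations that respect all the equations. Infinitely many solutions would yield more such derivations than nondegeneracy allows.

\section{Related work}\label{sec:related}

\paragraph{Strategic classification.}
The model is due to Hardt et al.~\cite{HMPW}, and its VC theory was developed in~\cite{SVXY} among other works. Noisy responses were proposed in~\cite{JMH}. The deduction of Main Theorem~\ref{main:learn} from o-minimality is that of~\cite{FMNRS}, and rests on~\cite{JL}. Our contribution is Main Theorem~\ref{main:omin}.

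\paragraph{Integration in o-minimal structures.}
Integrals of subanalytic functions were described by Comte, Lion and Rolin~\cite{CLR} and by Cluckers and Miller~\cite{CM}. Cluckers, Comte, Rolin and Servi~\cite{CCRS} constructed algebras that are stable under Mellin transforms. We know of no earlier o-minimality theorem for this class with an unbounded exponent. For the limiting case in Corollary~\ref{cor:gibbs}, Kaiser and Ruppert~\cite{KR} treated Gaussian integrals in one dimension, and a fixed set in higher dimension with the variance bounded below. Douglas, Grimm and Schlechter~\cite{DGS} asked whether exponential periods are definable in an o-minimal structure. Some Borel summable cases are settled in~\cite{GRV} using~\cite{DS}, while cases with Stokes phenomena are left open there. Corollary~\ref{cor:gibbs} answers the question for real semialgebraic data.

\paragraph{Analytic and model-theoretic tools.}
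Several ingredients are borrowed. The square root of a Stokes matrix is \'Ecalle's median summation~\cite{Ecalle}, and our use of a torus follows the Ramis density theorem~\cite{MR}. The logarithmic correction in our domains is the ``level $1^+$'' of difference equations~\cite{Immink}. Lemma~\ref{lem:unique} combines Carleman's uniqueness argument with pseudoanalytic extension~\cite{Dynkin}. Lemma~\ref{lem:unif} is the monomialization of~\cite{RSW} along a valuation, for germs that are smooth in the weak sense of~\cite{LGR}. Proposition~\ref{prop:der} is modeled on Wilkie's valuation inequality~\cite{Wilkie96}. The passage from finiteness of nondegenerate zeros to o-minimality was also used recently in~\cite{CKP}.

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of results.}
The definability approach to strategic learning extends to one layer of integration against power or exponential weights. The resulting functions can be composed and quantified freely.

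\paragraph{Limitations.}
The constant $C$ is not explicit. A formula may contain many integrals with different exponents, but each integral has one variable exponent and semialgebraic data. We do not settle whether all integrals of $\R_{\exp}$-definable functions lie in an o-minimal structure. In particular, the KL divergence between Gaussian mixtures is not covered.

\paragraph{Open directions.}
The next case is $\int g\prod_jf_j^{b_j}dt$ with several independent exponents. Effective bounds for $C$ would also be valuable.

\section{Examples}\label{sec:examples}

Let $h_a$ be a semialgebraic family of classifiers, such as ReLU networks of a fixed architecture. Each quantity below is definable in $\RM$, so it may be used in the definition of $\cH$ or of $\cN$.

\paragraph{Noisy responses.}
Under Student noise with $\nu$ degrees of freedom, an agent aiming at $x$ is accepted with probability proportional to
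\[
\int h_a(x+t)\,(1+|t|^2/\nu)^{-(\nu+l)/2}\,dt.
\]
The normalizing constant has the same form, and $\nu$ may depend on the agent. Corollary~\ref{cor:gibbs} covers Gaussian noise.

\paragraph{Bounded rationality.}
Suppose that an agent draws $x'$ from a semialgebraic neighborhood with density proportional to $U_a(x,x')^\beta$ or to $e^{\beta U_a(x,x')}$, where the utility $U>0$ is semialgebraic. The acceptance probability is a quotient of two of our integrals. It is therefore definable jointly in $(x,a,\beta)$.

\paragraph{Distributional costs.}
For semialgebraic families of positive densities, the R\'enyi divergence $\frac1{b-1}\log\int q\,(p/q)^b$ and the $L^b$ distance are definable jointly in the parameters and $b$. For densities proportional to $e^{-E_\theta}$ with $E$ semialgebraic, so are the KL divergence and the total variation distance. For the latter, the set where one density exceeds the other is $\{E_{\theta'}-E_\theta>c\}$, and we treat $c$ as one more parameter.

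\section{Technical Background}\label{sec:background}

\subsection{O-minimality and subanalytic functions}

\begin{theorem}[Wilkie~\cite{Wilkie99}]\label{thm:wilkie}
Expand the real field by a family of $C^\infty$ functions $\R^n\to\R$. Suppose that, for each quantifier-free formula, the number of connected components of the set it defines is bounded independently of the parameters. Then the expansion is o-minimal.
\end{theorem}

A function is \emph{constructible} if it is a polynomial in subanalytic functions and their logarithms.

\begin{theorem}\label{thm:known}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Convergent parametric integrals of constructible functions are constructible~\cite{CM}.
\item Let $V(x,u)$, $u>0$, be constructible. Its domain is a finite union of subanalytic cells of two kinds. On the first kind, $\frac12\le u/\vartheta(x)\le2$. On the second, $V$ is a finite sum of terms
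\[
c(x)\,u^q(\log u)^l\,G\bigl(y(x),(u/\vartheta(x))^{\pm1/N}\bigr).
\]
Here $\vartheta,y$ are subanalytic, $c$ is constructible, and $q\in\Q$. The arguments of $G$ are bounded, and $G$ is an analytic function whose power series in the last variable converges near the closure of their range~\cite{LR,CM}.
\item Functions definable in $\Rae$ are piecewise given by terms in the arithmetic operations, restricted analytic functions, $\exp$ and $\log$~\cite{DMM}.
\end{enumerate}
\end{theorem}

\subsection{Nonstandard points}
Let $K$ be a sufficiently saturated and strongly homogeneous elementary extension of $\R$ with all its relations. Let $\cO$ be its ring of finite elements and $v$ the associated valuation. For a tuple $w$ in $K$, let $\langle w\rangle$ be the field of values at $w$ of subanalytic functions. A tuple is \emph{generic} if it lies in no subanalytic set with empty interior. Near a generic tuple every subanalytic function is analytic, and an identity between such functions that holds at the tuple holds nearby.

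We use rectilinearization~\cite{BM,Par} in the following form.

\begin{theorem}\label{thm:rect}
Given finitely many nonzero elements of $\langle w\rangle$, there is a generic tuple $z$ of positive infinitesimals with $\langle z\rangle=\langle w\rangle$ such that each element equals $z^me(z)$. Here $m$ is an integer vector and $e$ is a convergent power series with $e(0)\ne0$. The vectors $m$, together with $0$, can be taken totally ordered coordinatewise.
\end{theorem}

\subsection{Nilsson functions}
A \emph{Nilsson function} is a multivalued holomorphic function on $\{\Delta\ne0\}\subset\C^n$, for a real polynomial $\Delta$, with three properties. Its branches span a finite-dimensional space. Its local monodromy is quasi-unipotent. Its continuation along any $\Rae$-definable family of paths is bounded by a power of $2+|w|+1/|\Delta(w)|$, where $w$ is the endpoint. The class contains the logarithms of the coordinates and is closed under products and derivatives.

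\begin{theorem}[Regularity and monodromy theorems~\cite{Nilsson,Deligne}]\label{thm:nilsson}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The integral of a rational form $R(w,t)\,dt_1\cdots dt_d$ over a compact $d$-cycle avoiding its poles is a branch of a Nilsson function of $w$.
\item Let $\pi(z)$ be meromorphic near $0$, and holomorphic with values in $\{\Delta\ne0\}$ off the coordinate hyperplanes. After a substitution $z_i\mapsto z_i^N$, the pullback by $\pi$ of a basis of branches equals $\exp(\sum_iN_i\log z_i)$ times a meromorphic vector. The matrices $N_i$ are nilpotent and commute.
\end{enumerate}
\end{theorem}

A real branch on a semialgebraic cell is constructible. Indeed, by Theorems~\ref{thm:rect} and~\ref{thm:nilsson}(b), each point of the cell over $K$ lies in a subanalytic set on which the branch is constructible. By saturation, finitely many of these sets cover the cell.

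\section{A quasianalytic class}\label{sec:class}

\subsection{One-sided sums}
For small $\tau\in\C\setminus\{0\}$ write $L=\log(1/\tau)=\ell-\ii\varphi$ with $|\varphi|\le\pi$. For an integer $\kappa\ge1$ put
\[
m_\kappa=\frac\pi2-\Bigl(\kappa+\frac1\ell\Bigr)|\varphi|.
\]
We use two further tuples of complex variables, $Y$ and $Z$. Let $\Omega_0$ be the set where $|\tau|,|Y|,|Z|<\varepsilon$, and let
\[
\Omega_\kappa=\Omega_0\cap\{m_\kappa>C(\ell^{-3/2}+|\Im Y|)\}.
\]
We may always decrease $\varepsilon$ and increase $C$. The letter $c$ denotes positive constants.

\begin{definition}
A germ $\Phi(\tau,Y,Z)$ on $\tau>0$ is a \emph{$+$sum} if there are smooth functions $\Phi_\kappa$ on $\Omega_\kappa$, for $0\le\kappa\le q$, that are holomorphic in $(Y,Z)$ and satisfy the following.
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item $\Phi_0$ is bounded, $\bar\partial_\tau\Phi_\kappa=O(\exp(-c|\tau|^{-\kappa-1}))$, and $\Phi_q$ is holomorphic and extends $\Phi$.
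\item On $\Omega_\kappa$, the difference $\Phi_\kappa-\Phi_{\kappa-1}$ is $O(|\tau|^N)$ for every $N$. Where $\varphi\ge0$, it is $O(\exp(-c|\tau|^{-\kappa}))$.
\end{enumerate}
A \emph{$-$sum} is defined with $\varphi\le0$ instead. The Cauchy--Pompeiu formula for $\Phi_0$ shows that a sum has a Taylor series in $\tau$ with holomorphic coefficients. A \emph{pair} $\Phi=(\Phi^+,\Phi^-)$ consists of a $+$sum and a $-$sum with the same Taylor series.
\end{definition}

Pairs form a ring that contains the holomorphic germs. It is closed under:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item derivatives in $Y$ and $Z$, and division by $\tau$ when the constant term vanishes;
\item substitution for $Z$ of pairs that vanish at the origin;
\item substitution for $Y$ of $\psi(Y')+\tau\Psi$, where $\Psi$ is a pair and $\psi$ is real analytic with $\psi(0)=0$;
\item implicit functions in a $Z$-variable.
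\end{itemize}
To see this, increase $q$ to a common value and perform the operation on each $\Phi_\kappa$. Cauchy estimates cost only powers of $\ell$. The substitution for $Y$ respects the domains because its imaginary part is $O(|\tau|+|\Im Y'|)$.

\begin{lemma}\label{lem:unique}
Fix a real $Y$ and any $Z$. If the Taylor series of a sum vanishes there, then so does the sum.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat a $+$sum. We use the following maximum principle, which is proved by subtracting the Cauchy transform of $\bar\partial G$. If $G$ is bounded on a disc or half-plane, $|G|\le A$ on the boundary, and $|\bar\partial G|\le A(1+|w|)^{-3}$, then $|G|=O(A)$.

Applied to $\tau^{-N}\Phi_0$, this gives $|\Phi_0|\le(C'N|\tau|)^N$ for all $N\ge1$. Hence $\Phi_0=O(e^{-c/|\tau|})$. Suppose inductively that $\Phi_{\kappa-1}=O(\exp(-c|\tau|^{-\kappa}))$ on $\Omega_\kappa$. Use the conformal coordinate
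\[
w=\tau^{-\kappa}L\exp(-C_1L^{-1/2})-C_2,
\qquad
\arg(w+C_2)=-\Bigl(\kappa+\frac1\ell+\frac{C_1}{2\ell^{3/2}}\Bigr)\varphi+O(\ell^{-3}).
\]
For large $C_1$ and $C_2$, the half-plane $\Re w\ge0$ lies in $\Omega_\kappa$. Near $\tau=0$, the domain $\Omega_{\kappa+1}$ lies in a sector $\Re w\ge c|w|$. Also $|\tau|^{-\kappa}\asymp|w|/\log|w|$. Thus $\Phi_\kappa$ is bounded on the half-plane and is $O(e^{-c|w|/\log|w|})$ on the negative imaginary axis. Its $\bar\partial$-derivative is $O(e^{-2E(|w|)})$, where $E(r)=c\,(r/\log(r+2))^{1+1/\kappa}$.

Let $H$ be the Poisson integral of the function equal to $cy/\log y$ at $w=-\ii y$ for $e\le y\le T$, and to zero elsewhere. Put $\Lambda=\log\log T\ge1$. Splitting the Poisson integral at $y\asymp|w|$ gives
\[
c\,\Re w\,\bigl(\Lambda-\log\log(|w|+e)\bigr)\le H(w)\le C_3\Lambda(1+|w|).
\]
Apply the maximum principle to $\Phi_\kappa$ times a holomorphic function of modulus $e^H$. We obtain
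\[
\log|\Phi_\kappa(w)|\le O(1)+\sup_r\bigl(C_3\Lambda(1+r)-E(r)\bigr)-H(w).
\]
Take $\Lambda=\delta E(|w|)/|w|$. For large $|w|$ the supremum is $O(\delta^{\kappa+1}E(|w|))$, while $H(w)\ge c\delta E(|w|)$ in the sector. For small $\delta$ this gives $\Phi_\kappa=O(\exp(-c|\tau|^{-\kappa-1}))$ on $\Omega_{\kappa+1}$, which continues the induction. For $\kappa=q$ the supremum is absent, and $T\to\infty$ gives $\Phi_q=0$.
\end{proof}

\subsection{Balanced germs}
An \emph{exponent} is a function $A=\tau^{-\kappa}(p+p'L)$ with $\kappa\ge1$, where $p,p'$ are holomorphic germs in $(\tau,Y)$ and $p'$ is real. We require that either $p'(0)>0$, or else $p'=0$ and $p(0)>0$. We also require that, for real arguments, $\Im A$ is either bounded or a negative power of $\tau$ times a unit. The \emph{sign} of $A$ is $0$ in the first case, and is the sign of the unit in the second.

A \emph{Stokes datum} consists of:
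\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item a finite set with a strict partial order $\prec$;
\item exponents $A_{jk}$ for $j\prec k$, with $A_{jl}=A_{jk}+A_{kl}$;
\item an algebraic group $G$ of complex matrices $1+\sum_{j\prec k}g_{jk}E_{jk}$, and an element $S\in G$.
\end{itemize}
We require $G$ to be \emph{graded}: its Lie algebra is spanned by matrices each of which is supported on pairs with a common exponent.

Let $G_-,G_0,G_+$ be the subgroups supported on exponents of the indicated sign. Then $G=G_-G_0G_+$, by induction along the lower central series, whose terms are graded. The factorization is unique, as one sees by comparing supports. Write
\[
S=S_-S_0S_+,\qquad g_\natural=S_0^{1/2}S_+,
\]
with the unipotent square root. By uniqueness, \emph{every graded subgroup that contains $S$ contains $g_\natural$}. The same argument applies to any coarser additive grading that still determines the signs.

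Put $\xi=\tau L$. Given an integer $N$, put $U(g)=(g_{jk}\tau^{-N}e^{-A_{jk}})_{j\prec k}$.

\begin{definition}
A real germ $f(\tau,Y)$ is \emph{balanced} if there are a Stokes datum, an integer $N$, and a pair $\Phi$ with $Z=(\xi,U)$ such that $\Phi(\tau,Y,\xi,0)$ is independent of $\xi$ and
\begin{align}
\Phi^+(\tau,Y,\xi,U(gS))&=\Phi^-(\tau,Y,\xi,U(g))\quad\text{for all }g\in G,\label{eq:stokes}\\
f&=\Phi^+(\tau,Y,\xi,U(g_\natural)).\notag
\end{align}
Let $\cB$ be the class of balanced germs.
\end{definition}

The Taylor series of $f$ in $\tau$ is that of $\Phi(\tau,Y,0,0)$.

\begin{lemma}\label{lem:closure}
The class $\cB$ contains the real analytic germs. It is closed under ring operations, derivatives in $Y$, division by $\tau$ when $f(0,Y)=0$, substitution for $Y$ of balanced germs that vanish at the origin, and implicit functions in $Y$.
\end{lemma}

\begin{proof}
Several data are combined by taking their disjoint union and the product group. Increasing $N$ replaces $U$ by a power of $\tau$ times $U$. Since $L=\xi/\tau$, this proves everything except the last two assertions.

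Let $\psi$ be a tuple to be substituted, represented by $\Psi$. Let $\psi_M$ be its Taylor polynomial in $\tau$ of degree $M$, where $M$ exceeds the pole orders of the $A_{jk}$. After increasing $N$, we have $\Psi=\psi_M+\tau^M\Psi'$ for a pair $\Psi'$. Since $\psi_M$ is real, the functions $A_{jk}(\tau,\psi_M)$ are exponents with the same signs as before. The differences $A_{jk}(\tau,\Psi)-A_{jk}(\tau,\psi_M)$ are pairs, and so are their exponentials. Hence the composite is represented by a pair, and \eqref{eq:stokes} is inherited.

Now suppose that $f(0)=0$ and $\partial f/\partial Y_n(0)\ne0$. Let $\psi_M$ be the Taylor polynomial of the formal solution of $f=0$. Substitute $Y_n=\psi_M+\tau^MT$ with a new $Z$-variable $T$, change the exponents as above, and increase $N$ by $M+1$. Then $\tau^{-M}\Phi$ is a pair that equals $T$ times a unit at $\tau=0$. Solve it for $T$. For each $g$, either side of \eqref{eq:stokes} has exactly one small root $Y_n$, by Rouch\'e's theorem. This uniqueness gives \eqref{eq:stokes} for the solution, and shows that the solution for $g_\natural$ is real.
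\end{proof}

\begin{proposition}\label{prop:qa}
A balanced germ with zero Taylor series is zero.
\end{proposition}

\begin{proof}
Fix a real value of $Y$. Write $e^{-A_{jk}}$ as $e^{-\bar A_{jk}}$ times a real power of $\tau$ times a holomorphic unit in $(\tau,\xi)$, where
\[
\bar A_{jk}\in\tau^{-1}\C[\tau^{-1}]+L\,\tau^{-1}\R[\tau^{-1}].
\]
Expand $\Phi^\pm$ in monomials $U^n$, and collect them according to $A(n)=\sum n_{jk}\bar A_{jk}$:
\begin{equation}\label{eq:expand}
\Phi^\pm(\tau,Y,\xi,U(g))=\sum_Ae^{-A}\,\Psi_A^\pm(\tau;g).
\end{equation}
Since $\Re\bar A_{jk}\to+\infty$, the vectors $n$ with a given $A(n)$ form an antichain. By Dickson's lemma there are finitely many of them.

\emph{Step 1: one coefficient.}
We have $\Psi_A^\pm=\sum_r\tau^r\Theta_r^\pm(\tau,\xi)$, with pairs $\Theta_r$ and finitely many real $r$ that are distinct modulo $\Z$. The monomials $\tau^{r+i}\xi^l$ have distinct orders of growth. Hence either $\Psi_A^\pm$ is asymptotic to a nonzero multiple of one of them, or all Taylor coefficients of all $\Theta_r$ vanish. In the latter case $\Psi_A^\pm=0$ by Lemma~\ref{lem:unique}. These coefficients are the same for both signs. They are polynomials in $g$, homogeneous of degree $A$ when $g_{jk}$ has degree $\bar A_{jk}$.

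\emph{Step 2: the sum \eqref{eq:expand} vanishes only if every term does.}
Suppose that the set of $n$ with $\Psi_{A(n)}\ne0$ is nonempty. It has finitely many minimal elements. Let $\mathcal A$ be the set of their values $A(n)$, and let $\mu=\max_{A\in\mathcal A}|e^{-A}|$. By Cauchy's estimates in $U$, the terms outside $\mathcal A$ contribute $O(\tau^M\mu)$ for every $M$. So do the terms in $\mathcal A$ whose real part is not minimal. Thus \eqref{eq:expand} equals
\[
\mu\,\tau^rL^l\Bigl(\sum c_Ae^{-\ii\Im A}+o(1)\Bigr)
\]
for some $r$ and $l$, with a nonempty finite sum and $c_A\ne0$. The phases are distinct real polynomials in $1/\tau$ without constant term. The mean square of the finite sum over $1/\tau\in[T,2T]$ therefore tends to $\sum|c_A|^2>0$. So \eqref{eq:expand} is not zero.

\emph{Step 3: the group.}
By Steps 1 and 2, the set $\mathcal Z$ of $g\in G$ for which \eqref{eq:expand} vanishes is algebraic, and is the same for both signs. It is invariant under the automorphisms $g_{jk}\mapsto\chi(\bar A_{jk})g_{jk}$, where $\chi$ is any character of the group generated by the $\bar A_{jk}$. Hence $\{s\in G:\mathcal Zs=\mathcal Z\}$ is an algebraic group graded by the $\bar A_{jk}$. It contains $S$ by \eqref{eq:stokes}, so it contains $g_\natural$. The hypothesis and Lemma~\ref{lem:unique} give $1\in\mathcal Z$. Therefore $g_\natural\in\mathcal Z$.
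\end{proof}

\subsection{Several variables}
Consider germs at $0$ of real functions $f(X,Y)$ on $[0,\varepsilon)^r\times(-\varepsilon,\varepsilon)^n$. A \emph{face} is a set on which specified $X_i$ vanish and the others are positive. Call $f$ \emph{weakly smooth} if, for each $k$, it is $C^k$ on some neighborhood of $0$, with its derivatives of order at most $k$ analytic on each face. Let $\cC$ consist of the weakly smooth germs such that
\[
(\partial_X^\alpha f)(c_1\tau^{\nu_1},\dots,c_r\tau^{\nu_r},Y)\in\cB
\]
for all $\alpha$, all $c_i\ge0$ and all integers $\nu_i\ge1$.

\begin{lemma}\label{lem:C}
The class $\cC$ contains the analytic germs. It is closed under ring operations, derivatives, composition and implicit functions in $Y$, and substitution of nonconstant monomials for the $X_i$. A germ in $\cC$ with zero Taylor series is zero. If the Taylor series of $f\in\cC$ is divisible by $X_1$, then $f/X_1\in\cC$.
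\end{lemma}

\begin{proof}
The closure properties follow from Lemma~\ref{lem:closure} and the chain rule. Suppose that the restriction of $f$ to a face has zero Taylor series. By Proposition~\ref{prop:qa}, $f$ vanishes near $0$ along every ray $X=c\tau$ in that face. By analyticity it vanishes on the face. This proves the second assertion, and shows in the last one that $f/X_1$ is weakly smooth. Along a curve with $c_1>0$, the derivatives of $f/X_1$ are balanced by Leibniz's rule and division by $\tau$. On $X_1=0$ they are constant multiples of derivatives of $f$.
\end{proof}

\begin{definition}
A function $h$ on $(0,\varepsilon)^d$ is a \emph{natural sum} if $h(X_1(c_1+Y_1),\dots,X_d(c_d+Y_d))$ extends to a germ in $\cC$ for all $c_i>0$.
\end{definition}

\section{Splitting a Mellin integral}\label{sec:split}

Let $V(x,u)$ be a real branch of a Nilsson function on an open Nash cell $\{\vartheta_1(x)<u<\vartheta_2(x)\}$ on which $u>0$ and $\Delta\ne0$. We may assume that $u$ divides $\Delta$. The associated \emph{basic integral} is the analytic function
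\[
M(x,\alpha,\beta,b)=\int_\alpha^\beta u^b\,V(x,u)\,\frac{du}u,
\qquad\vartheta_1(x)<\alpha<\beta<\vartheta_2(x),\quad b>0.
\]

\begin{proposition}\label{prop:split}
Let $w=(x,\alpha,\beta,b)$ be a point over $K$ with $b$ infinite. Then $w=\pi(z^*)$, where $\pi$ is meromorphic and $z^*$ is a tuple of positive infinitesimals in $\langle w\rangle$. On a small cube $(0,\varepsilon)^d$ we have
\[
M\circ\pi=F_0+\sum_jF_jh_j.
\]
Here the $h_j$ are natural sums, and the $F_j$ are definable in $\Rae$ and analytic near $z^*$.
\end{proposition}

\subsection{The chart}
List as $u_j$ the nonzero roots of $\Delta(x,\cdot)$, their absolute values, and $\alpha,\beta$. Call $u_j$ \emph{nearly real} if its argument is infinitesimal. Apply Theorem~\ref{thm:rect} to:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item $w$, the polynomials that define its cell, and the leading coefficient of $\Delta(x,\cdot)$;
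\item the real and imaginary parts of the $u_j$;
\item for nearly real $u_j$ and $u_k$, the element $b\arg(u_j/u_k)$, and also $b\log|u_j/u_k|$ when this logarithm is finite.
\end{itemize}
This gives $z^*$, and all these quantities become meromorphic functions of a variable $z$. Until further notice, $z$ is small and positive.

Substitute $u=e^{-s/b}$, so that $bM$ is the integral of $e^{-s}V$ over a real segment. For some $\theta_0>0$, the only singular points in the strip $|\Im s|<\theta_0b$ are among the $s_j=-b\log u_j$ with $u_j$ nearly real. Put $s_j$ and $s_k$ in the same \emph{cluster} if $s_j-s_k$ is holomorphic at $z=0$. Choose a center $a$ among the points of each cluster, compatibly with complex conjugation. A center is then either real or has $|\Im a|\to\infty$. Fix a large $C_0$ such that every cluster lies within $C_0/4$ of its center, and let $D_a=\{|s-a|<C_0\}$.

For distinct centers, $a'-a$ has one of the forms
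\begin{equation}\label{eq:diff}
z^{-m}e(z),\qquad\pm b\,\bigl(\log z^{-m}+e(z)\bigr).
\end{equation}
Here $m\ge0$ is nonzero, $e$ is holomorphic, and $e(0)\ne0$ in the first form. So $a'-a$ tends to infinity with a limiting direction. Write $a\prec a'$ if that direction is the positive real axis. Call $z_i$ \emph{polar} for $(a,a')$ if $a'-a\to\infty$ as $z_i\to0$. Otherwise $a'-a$ is holomorphic at $z_i=0$. If $a\prec a'\prec a''$, the polar variables of $(a,a'')$ are those of $(a,a')$ together with those of $(a',a'')$.

Fix a small $\theta<\theta_0/2$ such that every other limiting direction has argument outside $[-2\theta,2\theta]$.

\subsection{The Stokes matrix}
The branches of $V$ form a local system on the strip minus the discs. It extends uniquely to the plane minus the discs. Consider its first homology relative to the points $a+C_0$ and to a half-plane far to the right. For either sign, the space retracts onto the union of that half-plane, the circles $\partial D_a$, and the rays $a+C_0+e^{\pm\ii\theta}\R_{\ge0}$.

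Choose a basis $W_a$ of branches at each point $a+C_0$, real when $a$ is real. The circles and rays that carry these branches form two bases of the homology, one for each sign. Order the basis indices by the order $\prec$ of their centers. Integrate $e^{-s}$ against each cycle, after pushing it into the strip and extending it to $+\infty$. The integrals converge because $b$ is large. This gives column vectors $I^\pm(z)$, and the change of basis gives
\[
I^-=SI^+.
\]
The matrix $S$ is constant, since the configuration moves by isotopy with $z$.

The same retraction proves a \emph{support principle}. Let $\Gamma$ be a closed convex set that is stable under translation in the direction $e^{\pm\ii\theta}$, and suppose that each disc lies inside or outside $\Gamma$. Then a cycle in $\Gamma$ is a combination of basis cycles of that sign lying in $\Gamma$.

Theorem~\ref{thm:nilsson}(b) applies near $|s-a|=C_0$. After taking roots of the $z_i$, we have $W_a=Q_aW_a^*$ with $W_a^*$ holomorphic at $z=0$. Here $Q_a$ is $\exp(\sum N_{a,i}\log z_i)$ times a monomial independent of $a$. For real $a$ the matrices $N_{a,i}$ are real, because conjugation reverses the loops around $z_i=0$. Let $Q$ and $N_i$ be the corresponding block-diagonal matrices, acting on both rays and circles.

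For a matrix $g$, let $g^{(i)}$ be obtained by deleting the entries for which $z_i$ is polar. Let $G$ consist of the matrices $1+\sum_{j\prec k}g_{jk}E_{jk}$ whose circle rows are those of the identity, and for which each $g^{(i)}$ commutes with $N_i$. Deletion is a homomorphism, so $G$ is an algebraic group. Its Lie algebra is the direct sum of its blocks, one for each pair of centers. We give a block the sign of $\Im(a'-a)$, counting bounded values as $0$.

\begin{lemma}\label{lem:stokes}
We have $S\in G$. Put $I^\natural=g_\natural I^+$. The entries of $I^\natural$ that belong to rays at real centers are real. The integral over any relative cycle contained in $|\Im s|\le2C_0$ is a constant linear combination of entries of $I^\natural$ at real centers.
\end{lemma}

\begin{proof}
The circles are common to both bases. The $-$ray at $a$ lies in the sector $|\arg(s-a-C_0)|\le\theta$, and the discs in that sector are those with $a\prec a'$. The support principle and the boundary at $a+C_0$ give the triangular form of $S$.

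Fix all variables except $z_i$, and take $z_i$ very small. Cut the sector by a vertical line lying beyond the discs for which $z_i$ is not polar, and before those for which it is. By the support principle, the part of the sector beyond the line involves only the latter discs. So the rows of $S^{(i)}$ at $a$ are computed in the bounded triangle before the line, intersected with the strip. When $z_i$ turns around $0$, this configuration barely moves, and no singular point enters it. The only effect is the monodromy $e^{2\pi\ii N_i}$ of the branches. Hence $S^{(i)}$ commutes with $N_i$.

Conjugation exchanges the two bases. At the level of cycles, $\overline{I^\pm}=PI^\mp$, where $P$ exchanges the blocks of conjugate centers and fixes the rays at real centers. Put $g^*=P^{-1}\bar gP$. Then $S^*=S^{-1}$, and $*$ reverses signs. Uniqueness of the factorization gives $S_0^*=S_0^{-1}$ and $S_+^*=S_-^{-1}$. Therefore
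\[
\overline{I^\natural}=P\,S_0^{-1/2}S_-^{-1}\,SI^+=PI^\natural,
\]
which proves the claim about real entries.

Finally, let the row vectors $c^\pm$ express the given cycle in the two bases, so that $c^+=c^-S$. Apply the support principle to the half-planes $\pm\Im s\ge-2C_0$. It shows that $c^\pm$ is supported on centers with $\pm\Im a\ge0$. The integral equals $cI^\natural$, where
\[
c=c^+S_+^{-1}S_0^{-1/2}=c^-S_-S_0^{1/2}.
\]
The first expression is supported on $\Im a\ge0$ and the second on $\Im a\le0$.
\end{proof}

\subsection{Estimates}
Define $h^\pm$ by $I^\pm=e^{-a}Qh^\pm$, where $e^{-a}$ denotes the diagonal matrix given by the centers. The circle entries of $h^\pm$ are holomorphic at $z=0$. Measuring $s$ from the center, a ray entry is
\[
\int_{C_0}^\infty e^{-s}W(z,s)\,ds,
\]
where $W$ is an entry of $W_a^*$. We now allow $z$ to be complex.

\begin{lemma}\label{lem:bounds}
Let $z^0$ be small, possibly with vanishing coordinates. Let $\gamma$ be a polygonal path from $C_0$ in $|s|\ge C_0/2$, with a bounded number of vertices and with $\Im(s/b)$ bounded. Assume that $\gamma$ stays at distance at least $1$ from the singular points for $z^0$. If $R\ge2$ bounds $|s|$ and $e^{|s/b|}$ on $\gamma$, then $W$ continues along $\gamma$ holomorphically near $z^0$, and
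\[
|\partial_z^\alpha W(z^0,s)|\le R^{M_\alpha}.
\]
The constants $M_\alpha$ do not depend on $z^0$, $\gamma$ or $R$.
\end{lemma}

\begin{proof}
Where $|s/b|$ is small, the relevant singular points outside the cluster are finitely many $\sigma$ with $1/\sigma$ holomorphic in $z$. They satisfy $|1/s-1/\sigma|\ge cR^{-2}$. Elsewhere $|b|=O(R)$. There $e^{-s/b}$ is at chordal distance at least $R^{-O(1)}$ from each ratio $u_j/e^{-a/b}$, and each such ratio or its inverse is holomorphic in $z$. Both bounds persist on the polydisc $|z-z^0|<R^{-M}$ for a large fixed $M$.

So $W$ continues along $\gamma$ on this polydisc, off the coordinate hyperplanes. Its monodromy in $z$ and its Laurent coefficients of negative order vanish near $s=C_0$, hence along all of $\gamma$. Thus $W$ is holomorphic on the polydisc. Choose a torus around $z^0$ with radii comparable to $R^{-M}$, on which every $|z_i|\ge cR^{-M}$. On this torus the growth condition for Nilsson functions bounds $W$ by a power of $R$. Cauchy's estimates finish the proof.
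\end{proof}

\begin{lemma}\label{lem:pairs}
The entries of $h^\pm$ are weakly smooth. Along each curve $z_i=c_i\tau^{\nu_i}(1+Y_i)$ with $c_i\ge0$, the functions $\partial^\alpha h^\pm_j$ form a pair.
\end{lemma}

\begin{proof}
By symmetry, consider a $+$ray. For $z\in[0,\varepsilon)^d$, follow the ray up to height $\theta b$ and then move horizontally. By Lemma~\ref{lem:bounds}, $e^{-s}\partial^\alpha W=O(e^{-|s|/2})$ on this path once $b>4M_\alpha$. So we may differentiate under the integral sign, and the derivatives extend continuously to the faces near $0$. They are analytic on each face, since the same estimate holds at nearby complex points of the face if the last part of the path has direction $b$.

Fix a curve, and let $\kappa_b\le\infty$ be the order of the pole of $b$ along it. Outside the cluster there are two kinds of singular points.
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
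\item Finitely many points $\tau^{-r}e$ with $1\le r<\kappa_b$ and $e(0)\ne0$.
\item If $\kappa_b<\infty$, points $b(\mu L+e+2\pi\ii n)$ with $n\in\Z$, for finitely many integers $\mu$ and functions $e$. Those that are $o(b)$ are already accounted for.
\end{itemize}
Each $e$ is holomorphic in $(\tau,Y)$. Whenever $e(0)$ is real, $\Im e=O(|\tau|+|\Im Y|)$.

Take $B$ large and then $\eta_0$ small. On $\Omega_\kappa$, put $\eta=\eta_0$ if $\varphi\ge0$, and $\eta=\eta_0m_\kappa$ otherwise. For $\kappa<\kappa_b$, let $\Phi_\kappa$ be the integral of $e^{-s}\partial^\alpha W$ along the polygon with vertices
\[
C_0;\qquad\tau^{-r}(B^{-1}+\ii\eta),\ \ \tau^{-r}(B+\ii\eta)\quad(r=1,\dots,\kappa);\qquad B^{-1}|\tau|^{-\kappa-1}.
\]
For $\kappa=\kappa_b$, replace $\tau^{-\kappa}$ by $b$ and omit the last vertex. Continue through $b(\mu L-B+\ii\eta)$ and $b(\mu L+B+\ii\eta)$ for $\mu=1,2,\dots$, until all singular points are passed. Then go to infinity in the direction $bL$. If $\kappa_b=\infty$, take $q$ larger than all the orders $r$, and let the last segment for $\Phi_q$ run to $+\infty$.

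When the constant $C$ in $\Omega_\kappa$ is large, $\eta$ dominates $|\tau|+|\Im Y|$. So these paths satisfy the hypotheses of Lemma~\ref{lem:bounds}, and their homotopy classes do not depend on the choice of $\eta$. For real $(\tau,Y)$ the last path is homotopic to the $+$ray. Only the finite endpoint contributes to $\bar\partial\Phi_\kappa$, which gives (S1).

The difference $\Phi_\kappa-\Phi_{\kappa-1}$ is the integral from $B^{-1}|\tau|^{-\kappa}$ through the new vertices. At each of them,
\[
\Re s\ge c\,m_\kappa|\tau|^{-\kappa},\qquad\text{and}\qquad\Re s\ge c|\tau|^{-\kappa}\ \text{ if }\varphi\ge0.
\]
For the first two new vertices, this follows from $\Re(e^{-\ii\kappa\varphi}(\lambda+\ii\eta))=\lambda\cos\kappa\varphi+\eta\sin\kappa\varphi$. For those with $\mu\ge1$, use in addition
\[
\Re(bL)\ge c|b|\,\ell\,m_\kappa,\qquad\Re b=O\bigl(|b|(m_\kappa+1/\ell)\bigr)=o(|b|\,\ell\,m_\kappa).
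\]
The lower bounds extend to the segments by convexity. The amplitude is bounded by a power of $1/|\tau|$, with an extra factor $e^{O(|s/b|)}$ on the final ray, and $e^{-s}$ absorbs both. This gives (S2). Since $\Phi_0$ is the same for both signs, so is the Taylor series.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
For $g\in G$ put $T(g)=e^aQ^{-1}gQe^{-a}$. Then $T(gS)h^+=T(g)h^-$. Let $h^\natural=T(g_\natural)h^+$, so that $I^\natural=e^{-a}Qh^\natural$.

An off-diagonal entry of $T(g)$ is $e^{-(a'-a)}$ times a polynomial in the $\log z_i$. By the definition of $G$, only polar variables occur in this polynomial. By \eqref{eq:diff}, each derivative of the entry tends to zero on the hyperplanes of the polar variables, provided that $z$ is small enough. Hence $h^\natural$ is weakly smooth.

Fix a curve as in Lemma~\ref{lem:pairs}. Delete the pairs of centers that have a polar variable with $c_i=0$, since their entries contribute nothing along the curve. The remaining differences $a'-a$ are exponents with unchanged signs. Together with the images of $G$ and $S$ they form a Stokes datum, whose element $g_\natural$ is the image of the old one. By Leibniz's rule and Lemma~\ref{lem:pairs},
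\[
\partial^\alpha(T(g)h^\pm)_j=\Phi^\pm(\tau,Y,\xi,U(g))
\]
for a pair $\Phi$ that is affine in $U$. It satisfies \eqref{eq:stokes}. For rays at real centers, $h_j^\natural$ is real by Lemma~\ref{lem:stokes}, and is therefore a natural sum. The circle entries of $h^\natural$ are holomorphic.

Cut the real segment that defines $M$ at the boundaries of the real discs. Inside $D_a$ the function $e^{-(s-a)}$ is subanalytic in $(z,u)$. So that piece is $e^{-a}$ times a constructible function, by Theorem~\ref{thm:known}(a). A piece between two discs becomes a relative cycle after adding a half-circle, whose integral has the same form. Apply Lemma~\ref{lem:stokes} to this cycle and take real parts. The coefficients are analytic near $z^*$ because $z^*$ is generic.
\end{proof}

\section{From derivations to finiteness}\label{sec:der}

\subsection{Constructing derivations}
Choose a subgroup $\fM\subset K_{>0}$ that $v$ maps isomorphically onto the value group. A \emph{frame} is a finite tuple $X$ of multiplicatively independent infinitesimals in $\fM$. By the Perron--Zariski lemma~\cite{Zariski}, any finitely many infinitesimals in $\fM$ are monomials, with nonnegative integer exponents, in a common frame. Let $\cC_n$ be the union over all frames of the germs $f(X,Y_1,\dots,Y_n)\in\cC$. These germs can be evaluated at infinitesimal $y\in K^n$.

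\begin{lemma}\label{lem:unif}
Let finitely many $f\in\cC_n$ and an infinitesimal $y\in K^n$ be given. There are $n'\le n$, a tuple $\psi\in\cC_{n'}^n$ with $\psi(0)=0$, and an infinitesimal $y'$ with $\psi(X,y')=y$, such that each $f\circ\psi$ is zero or a monomial in $X$ times a unit.
\end{lemma}

\begin{proof}
The conclusion survives further substitutions, so it suffices to treat one $f\ne0$. The monomials in $X$ that occur in its Taylor series have finitely many minimal elements. Refine the frame so that the largest of them divides the others, and divide by it using Lemma~\ref{lem:C}. Now $f(0,Y)\ne0$, which settles $n=0$. After a linear change of $Y$, the function $f(0,0,Y_n)$ has finite order $d$. We induct on $n$, and then on $d$. The case $d=0$ is clear.

Translating $Y_n$ by an implicit function, we may assume that $\partial_n^{d-1}f=0$ on $Y_n=0$. If now $y_n=0$, set $Y_n=0$ and use induction on $n$. Otherwise write
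\[
f=\sum_{k\le d-2}f_kY_n^k+eY_n^d,\qquad f_k\in\cC_{n-1},
\]
where $e$ is weakly smooth and $e(0)\ne0$. By induction, make each $f_k$ zero or a monomial times a unit. Write $y_n=\mu(c+y_n')$ with $\mu\in\fM$, a real $c\ne0$, and an infinitesimal $y_n'$. Substitute $\mu(c+Y_n)$ for $Y_n$, refine the frame, and divide by the largest monomial that occurs.

At $X=0$, the restriction of the result to the last axis is a nonzero polynomial in $c+Y_n$. It has degree at most $d$ and no term of degree $d-1$. Such a polynomial is not a multiple of $((c+Y_n)-c)^d$, so its order at $Y_n=0$ is less than $d$.
\end{proof}

Let $k=\langle t\rangle$ with $t$ generic. A \emph{derivation} of $k$ is a map $D\colon k\to K$ of the form $D(f(t))=\nabla f(t)\cdot Dt$, for subanalytic $f$. This notion does not depend on $t$, and derivations obey the chain rule for every subanalytic function that is analytic near its argument. If $z$ and $h(z)$ lie in $k$, we say that $D$ \emph{respects} $h$ at $z$ when $D(h(z))=\nabla h(z)\cdot Dz$.

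\begin{proposition}\label{prop:der}
Consider finitely many natural sums at positive infinitesimal arguments, with all arguments and values in $k$. The derivations that respect them form a $K$-vector space of dimension at least $\dim_\Q v(k^\times)$.
\end{proposition}

\begin{proof}
Let $w_1,\dots,w_\rho\in k$ have independent values. Choose $t$ by Theorem~\ref{thm:rect} for these elements and for the given arguments and values. Write $t_i=\mu_i(c_i+y_i)$ with $\mu_i\in\fM$, real $c_i>0$, and infinitesimal $y_i$. Each relation $h(z(t))-w(t)=0$ becomes an element of $\cC_n$ that vanishes at $y$. After the substitution of Lemma~\ref{lem:unif}, it vanishes identically.

For a homomorphism $\lambda\colon\fM\to\Q$, replace each $X_i$ by $X_ie^{\varepsilon\lambda(X_i)}$, keep $y'$ fixed, and differentiate $t$ at $\varepsilon=0$. This defines a derivation $D_\lambda$ that respects all the relations. Each $w_j$ is a monomial $\mu'_j$ times a unit, so $D_\lambda w_j/w_j-\lambda(\mu_j')$ is infinitesimal. Choosing homomorphisms dual to the $\mu_j'$ gives $\rho$ independent derivations.
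\end{proof}

\subsection{Admissible functions}
A \emph{tower} over $w$ is a finite sequence of elements of $K$. Each is a value of $\exp$, of $\log$, or of a natural sum at positive infinitesimals. Its arguments must lie in the field $\langle\cdot\rangle$ generated by $w$ and the earlier elements. A derivation that respects the tower is determined on the field of the tower by its values on $w$.

A function $F$ that is analytic near $w$ is \emph{presented} at $w$ if there is a tower over $w$ whose field contains $F(w)$, and every derivation that respects the tower respects $F$ at $w$. An analytic function $\R^n\to\R$ is \emph{admissible} if it and all its derivatives are presented at every point of $K^n$. Concatenating towers shows that admissible functions are closed under ring operations, derivatives and composition.

\begin{lemma}\label{lem:presented}
A function definable in $\Rae$ is presented wherever it is analytic. Basic integrals and their derivatives are presented throughout their domains.
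\end{lemma}

\begin{proof}
Let $t$ be a maximal subtuple of $w$ that is generic for $\Rae$. By Theorem~\ref{thm:known}(c), $w$ and $F(w)$ are values of terms at $t$. By genericity, the subterms are analytic near $t$, and the identity between these terms and $F$ holds near $t$. The exponentials and logarithms in the terms form the required tower.

A derivative of a basic integral is a basic integral plus an analytic function definable in $\Rae$. So it remains to present $M$ itself. For infinite $b$, this follows from Proposition~\ref{prop:split} and the first assertion.

For $b$ in a bounded interval, we claim that $M$ is definable in $\Rae$. Use Theorem~\ref{thm:known}(b). On a cell of the first kind, $(u/\vartheta)^b$ is subanalytic and Theorem~\ref{thm:known}(a) applies. On a cell of the second kind, integrate the power series term by term. All but finitely many of the denominators $b+q\pm j/N$ are bounded away from zero, and those terms sum to restricted analytic functions times powers and logarithms. The remaining terms are elementary.
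\end{proof}

\begin{proposition}\label{prop:finite}
If $F\colon\R^m\times\R^n\to\R^n$ is admissible, then the number of nondegenerate zeros of $F(p,\cdot)$ is bounded independently of $p$.
\end{proposition}

\begin{proof}
Suppose not. By Ramsey's theorem and saturation, there are $p\in K^m$ and distinct nondegenerate zeros $w_i$, for $i\in\Q\cap[0,1]$, that form an indiscernible sequence over $p$. Choose a tower that presents $F$ at $(p,w_0)$, and transport it to each $(p,w_i)$ by an automorphism. Let $\omega_i$ list $w_i$, the arguments of $\exp$, and the values of $\log$ in the $i$th tower. The sequence $(\omega_i)$ is again indiscernible.

\emph{Step 1: an upper bound.}
Let $k$ be the field generated by finitely many of the towers. Let $E$ be the $\Q$-span of their arguments of $\exp$ and values of $\log$. For $a\in E$, the condition $D(e^a)/e^a=Da$ is $\Q$-linear in $a$, and it is automatic for $a\in\cO$. So the exponentials and logarithms impose at most $\dim_\Q(E+\cO)/\cO$ linear conditions on $D$.

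A derivation that respects all the towers satisfies $\partial_pF\cdot Dp+\partial_wF\cdot Dw_i=0$. By nondegeneracy it is determined by $Dp$. The logarithm identifies $v(k^\times)$ with $(\log k_{>0}+\cO)/\cO$. Proposition~\ref{prop:der} therefore gives
\begin{equation}\label{eq:rank}
\dim_\Q\frac{\log k_{>0}+\cO}{E+\cO}\le m.
\end{equation}

\emph{Step 2: many independent logarithms.}
For a rational linear form $\lambda$, put $\delta_\lambda(i,j)=|\lambda(\omega_i)-\lambda(\omega_j)|$. For fixed $i<j$, these numbers have finitely many valuations. If some are infinite, choose $\lambda$ that gives the smallest infinite order of magnitude. Otherwise choose any $\lambda$ with $\delta_\lambda\ne0$. By indiscernibility, this choice works for all $i<j$. Write $\delta=\delta_\lambda$.

The sequence $\lambda(\omega_i)$ is strictly monotone. Reversing the index order if necessary, we have $\delta(j,l)\le\delta(i,j)$ for all $i<j<l$. Subdividing $[i,j]$ into many steps shows that $\delta(j,l)/\delta(i,j)$ is infinitesimal. Put $r_i=\log\delta(i,1)$ for $i<1$. Then $r_i-r_j$ is positive and infinite for $i<j<1$.

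Suppose that a finite sum $\sum q_ir_i-\sum\lambda_j(\omega_j)$ lies in $\cO$, with rational coefficients and some $q_i\ne0$. Move this index $i$ to a slightly larger $i'$. By indiscernibility the sum remains in $\cO$. Subtracting, we get
\[
\lambda_i(\omega_i)-\lambda_i(\omega_{i'})\in q_i(r_i-r_{i'})+\cO.
\]
So $\delta_{\lambda_i}(i,i')$ is infinite, and hence so is $\delta$. But then $0<r_i-r_{i'}<\log\delta(i,1)$, which is infinitely smaller than $\delta(i,i')$. This contradicts the choice of $\lambda$.

Thus the $r_i$ are independent modulo $E+\cO$. Taking $m+1$ of them contradicts \eqref{eq:rank}.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proofs}

Let $\RM$ be the expansion of the real field by all admissible functions. It defines $\exp$. It also defines every restricted analytic function, since composing one with $x_i\mapsto2x_i/(1+x_i^2)$ gives an admissible function. The domain of a basic integral is Nash diffeomorphic to a Euclidean space, so basic integrals are definable by Lemma~\ref{lem:presented}.

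\begin{proof}[Proof of Main Theorem~\ref{main:omin}]
\emph{O-minimality.}
Every quantifier-free definable set is a projection of the zero set of an admissible function $F(p,w)$. We follow Milnor's argument~\cite{Milnor}. Suppose that the zero set of $F(p,\cdot)$ has at least $N$ components. For suitable large $R$ and small $\eta>0$, the compact set
\[
\{w:F(p,w)^2+\eta(|w|^2-R^2)\le0\}
\]
has smooth boundary and at least $N$ components. A generic linear form has a nondegenerate maximum on the boundary of each component. This gives $N$ nondegenerate zeros of the Lagrange system. That system is admissible, with $p$, $R$, $\eta$ and the linear form as parameters. Proposition~\ref{prop:finite} bounds $N$, and Theorem~\ref{thm:wilkie} applies.

\emph{Definability.}
We may assume that $g\ge0$ and allow the value $+\infty$. Replacing $f$ by $1/f$ or by $1$ reduces to the case $b>0$. Write $g=\int_0^gdy$ and $f^b=b\int_0^fu^{b-1}du$, and absorb $y$ into $t$. It then suffices to define
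\[
J_A(x,b)=\int_{A_x}u^{b-1}\,du\,dt
\]
for a semialgebraic family $A_x\subset\{u>0\}$.

Partition the $x$-space according to which polynomials in the description of $A$ vanish identically in $(u,t)$. On one part, replace those polynomials by zero, and let $P$ be the product of the others. For new parameters $R,\eta>0$, put
\[
\Theta=\bigl(uP\cdot(R^2-u^2-|t|^2)\bigr)^2-\eta,
\qquad A'=A\cap\{u^2+|t|^2<R^2,\ \Theta>0\}.
\]
On the chosen part, $J_A=\sup_{R,\eta}J_{A'}$. Absorb $R$ and $\eta$ into $x$. The function $J_{A'}$ is continuous by dominated convergence, so it suffices to define it on a dense set.

Let $V(x,u)$ be the volume of the fiber of $A'$ over $(x,u)$. This fiber is a bounded union of components of $\{\Theta>0\}$. By Sard's theorem, applied in the variable $\eta$, its boundary is smooth for $(x,u)$ off a hypersurface. There the formulas of Stokes and Leray express $V$ as the integral of $(2\pi\ii)^{-1}t_1\,\partial_{t_1}\Theta/\Theta$ over a tube around the boundary, and the tube can be kept fixed locally~\cite[Theorem~9]{LMS}. By Theorem~\ref{thm:nilsson}(a), $V$ is a branch of a Nilsson function on each open cell of a suitable cylindrical Nash decomposition. Over each open cell in $x$, the function $J_{A'}$ is therefore a finite sum of limits of basic integrals. Hence it is definable.
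\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gibbs}]
For $g\ge0$, dominated and monotone convergence give
\[
\int ge^{-E}\,dt=\sup_R\,\lim_{b\to\infty}\int_{|t|,\,|E|,\,g\le R}g\,(1-E/b)^b\,dt.
\]
The right side is definable by Main Theorem~\ref{main:omin}.
\end{proof}

\begin{proof}[Proof of Main Theorem~\ref{main:learn}]
The relation $\exists x'\,(x'\in N_x\wedge h_a(x')=1)$ is definable in $\RM$. Regard the hyperparameters as extra coordinates of $x$. A family with $k$ parameters that is definable in an o-minimal structure induces at most $Cm^k$ labelings on $m$ points~\cite[Corollary~4.6]{JL}. This gives the growth bound for all values of the hyperparameters at once. The sample bound follows from the standard ERM estimate in terms of the growth function, as in~\cite[Section~2]{FMNRS}.
\end{proof}

\end{document}
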